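# A Short Proof of the Oracle Property of Penalized GMM with Endogenous Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Fan and Liao (2011) states that their penalized GMM criterion has a sparse strict local minimizer converging at a near-oracle rate, even when the unimportant covariates are endogenous. We give a short, elementary proof. The rate comes from a difference of two squares. Sparsity comes largely from the jumps of the criterion, which the original argument discards. Neither the Hessian of the criterion nor a concentration inequality is needed. The printed statement omits conditions on the bias of the penalty and the scale of the covariates, and is false without them. We supply three such conditions and show by counterexample that none can be deleted. All three are void for a scalar residual and a penalty that is flat at half the minimal signal. In other respects our result is stronger: the rate loses its logarithm, and the restriction $s^3\log s=o(n)$ or $s^4\log s=o(n)$ is relaxed to $s^2=o(n)$, up to logarithms.

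**Keywords:** Penalized GMM, Endogeneity, Oracle property, Local minimizer, Sparsity recovery

**JEL Classification Numbers:** C13, C52

## 1 Introduction

When a regression has far more candidate covariates than observations, some of the candidates are likely to be correlated with the error. This can defeat penalized least squares even if those candidates have zero coefficients.

**Example 1.1** (Endogenous unimportant covariates). In the first simulation of Fan and Liao (2011), $y$ is linear in five exogenous covariates with error $\epsilon$. Every other covariate has the form $(z_j+5)(\epsilon+1)$, with $z_j$ Gaussian. Penalized least squares selects many of them.

Fan and Liao (2011), henceforth FL, respond with a GMM criterion in which a covariate serves as an instrument only while its coefficient is nonzero. Their main result, Theorem 3.1, asserts that the penalized criterion has a strict local minimizer that excludes all unimportant covariates and estimates the remaining coefficients at a near-oracle rate. That theorem is our subject. We do not treat their separate results on asymptotic normality, empirical likelihood or external instruments.

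The original proof rests on two general theorems about penalized losses. Their hypotheses are checked through Bernstein's inequality, a block matrix lemma and a Kronecker product formula for the Hessian, whose remainder is bounded in two separate cases. The published successor, Fan and Liao (2014), retains the two general theorems as its Theorems B.1 and B.2. We know of no simpler proof in the literature.

Our proof uses two observations instead.

1. On the true support the loss is $\|\psi\|^2$, and the moment map $\psi$ locally satisfies $\|\psi(b)-\psi(b')\|\ge c\|b-b'\|$. Factoring a difference of squares then gives the rate. Expanding a square gives strictness.
2. Activating a coefficient adds a squared sample moment to the criterion. Unless that moment is exactly zero, the criterion jumps up, and no small move can recover the loss. For continuously distributed covariates this settles sparsity, whatever their number. The other covariates need one application of the Cauchy–Schwarz inequality.

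The theorem cannot be proved verbatim, because it is false as printed, already for the Lasso in a linear model with two important covariates. The original proof transfers bounds from the true parameter to the estimator by continuity, although the functions and thresholds involved change with $n$. Assumption 3.2 below repairs the statement. It is our only addition to the hypotheses of FL, and Theorem 3.2 shows that none of its three parts can be removed.

Several ingredients are borrowed. Minimizing on the true support and then checking the other directions follows Fan and Lv (2011) and FL. Absorbing the concavity of the penalty into the curvature of the loss is standard; see Zhang (2010) and Loh and Wainwright (2017). Bounding the estimation error by the norm of the sample moments is classical in fixed dimension (Pakes and Pollard (1989)), and Forneron and Zhong (2023) use rank conditions on the Jacobian in place of convexity for unpenalized GMM. The additional squared moments appear in the proof of FL, who use only that they are nonnegative. We have not seen their strict positivity exploited before.

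Section 2 gives two deterministic results. Section 3 states the oracle property and the counterexamples, and Section 4 concludes. The whole proof of the oracle property is in Appendices A and B.1.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb E_n$ for the sample average, and w.p.a.1 for "with probability approaching one". The true parameter $\beta_0\in\mathbb R^p$ has support $S$ of size $s\ge1$. Vectors are split as $\beta=(b,v)$ along $S$ and its complement, so that $\beta_0=(b_0,0)$. We read $\log s$ as $\max(1,\log s)$. The law of the data may depend on $n$, but the constants in our asymptotic statements do not.

## 2 Penalized Optimization

### 2.1 Penalty function

Let $P_n$ be the penalty, and put

$$d_n=\tfrac12\min_{j\in S}|\beta_{0j}|,\qquad \ell_n=\sqrt s\,P_n'(d_n),\qquad \pi(b)=\sum_{j\in S}P_n(|b_j|).$$

For $b$ with no zero coordinate, the local concavity of the penalty is

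$$\eta(b)=\lim_{\varepsilon\downarrow0}\ \max_{j\in S}\ \sup_{|b_j|-\varepsilon<t_1<t_2<|b_j|+\varepsilon}\frac{P_n'(t_1)-P_n'(t_2)}{t_2-t_1}.$$

The next two assumptions are those of FL.

**Assumption 2.1.** *$s/\sqrt n=o(d_n)$ and $d_n=O(1)$.*

**Assumption 2.2.**
*(i) $P_n$ is concave and nondecreasing on $[0,\infty)$, continuously differentiable on $(0,\infty)$, and $P_n(0)=0$.*
*(ii) $s\sqrt{(\log s)/n}=o(P_n'(0^+))$, where $P_n'(0^+)\in(0,\infty]$.*
*(iii) $\ell_n=o(1)$.*
*(iv) $\sup\{\eta(b):\|b-b_0\|<c_0d_n\}=o(1)$ for some $c_0>0$.*

### 2.2 Estimation and sparsity recovery

In this subsection $n$ is fixed and nothing is random. Let $\mu_1,\dots,\mu_p:\mathbb R^p\to\mathbb R^k$ be continuously differentiable, let $P_n$ satisfy Assumption 2.2(i), and consider

$$Q(\beta)=\sum_{l:\,\beta_l\ne0}\Big\{\|\mu_l(\beta)\|^2+P_n(|\beta_l|)\Big\}.\tag{2.1}$$

Let $\psi(b)=(\mu_l(b,0))_{l\in S}\in\mathbb R^{ks}$, with Jacobian $J(b)$.

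**Theorem 2.1** (Estimation). *Let $B$ be a closed ball with center $b_0$ and radius $\rho$ on which no coordinate vanishes. Suppose that, for some $c>0$ and $K,\ell\ge0$:*

*(i) $\|J(b_0)u\|\ge2c\|u\|$ for all $u$, and $J$ is $K$-Lipschitz on $B$ with $K\rho\le c$;*

*(ii) on $B$, $\|\nabla\pi\|\le\ell$ and $\pi(b)+c^2\|b\|^2/4$ is convex;*

*(iii) $r:=\|\psi(b_0)\|+\ell/c<c\rho/2$.*

*Then $Q(\cdot,0)$ has a unique minimizer $\hat b$ on $B$, and*

$$\|\hat b-b_0\|\le2r/c<\rho,\qquad\|\psi(\hat b)\|\le r.$$

*If $k=1$, then also $\|\psi(\hat b)\|\le\ell/(2c)$.*

To pass to all of $\mathbb R^p$, let $L_S(\beta)=\sum_{l\in S}\|\mu_l(\beta)\|^2$. Only the coordinates in which $Q$ does not jump need to be checked.

**Theorem 2.2** (Sparsity recovery). *Let $\hat b$ be a strict local minimizer of $Q(\cdot,0)$ with no zero coordinate. Put $\hat\beta=(\hat b,0)$ and $Z=\{l\notin S:\mu_l(\hat\beta)=0\}$. If*

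$$|\partial_lL_S(\hat\beta)|<P_n'(0^+)\quad\text{for every }l\in Z,\tag{2.2}$$

*then $\hat\beta$ is a strict local minimizer of $Q$ on $\mathbb R^p$.*

## 3 Penalized GMM

### 3.1 Oracle property

The model is

$$E[g(y,x^T\beta_0)\mid x_S]=0,\tag{3.1}$$

where $g:\mathbb R^2\to\mathbb R^k$ is known and $k$ is fixed. Given weights $\sigma_l$ bounded away from zero and infinity, the penalized GMM criterion of FL is exactly (2.1) with

$$\mu_l(\beta)=\sqrt{\sigma_l}\;\mathbb E_n[g(y,x^T\beta)\,x_l].$$

Let $m_j$ and $q_j$ be the first and second derivatives of $g_j$ in its second argument, and let $\bar q=\max_j\sup|q_j|$. The following conditions are also taken from FL.

**Assumption 3.1.**
*(i) The observations $(y_i,X_i)$, $i\le n$, are i.i.d. copies of $(y,x)$, and (3.1) identifies $\beta_0$.*
*(ii) For some $a_1,a_2,\nu_1,\nu_2>0$ and all $t>0$, $j\le k$, $l\in S$,*

$$\Pr(|g_j(y,x^T\beta_0)|>t)\le e^{-(t/a_1)^{\nu_1}},\qquad\Pr(|x_l|>t)\le e^{-(t/a_2)^{\nu_2}}.$$

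*(iii) $g$ is twice differentiable, and all $m_j$ and $q_j$ are bounded.*
*(iv) The eigenvalues of $Ex_Sx_S^T$ are bounded away from zero and infinity. Those of $(E[m_j(y,x^T\beta_0)x_Sx_S^T])^2$, $j\le k$, are bounded away from zero.*

FL assume in addition that each covariate has a finite fourth moment, that the second derivatives in $\beta$ are continuous near $\beta_0$, and that one of the following holds:

- (a) $s^3\log s=o(n)$ and $\max_{j\le k,\,l\in S}\|E[x_lq_j(y,x^T\beta_0)x_Sx_S^T]\|=O(1)$;
- (b) $s^4\log s=o(n)$.

Their Theorem 3.1 concludes that $Q$ has, w.p.a.1, a strict local minimizer $(\hat b,0)$ with

$$\|\hat b-b_0\|=O_p\big(\sqrt{(s\log s)/n}+\ell_n\big).\tag{3.2}$$

We now state the missing conditions. Call $x_l$ *diffuse* if its conditional law given $(y,x_S)$ almost surely has no atoms. Let

$$\kappa_n=\sqrt s\,(\log s)^{1/\nu_2},\qquad M_n=\max\big\{(\mathbb E_nx_l^2)^{1/2}:\ l\notin S,\ x_l\text{ not diffuse}\big\},$$

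with $M_n=0$ if there is no such $l$.

**Assumption 3.2.**
*(i) $\ell_n=o(d_n)$.*
*(ii) $\bar q\,\kappa_n\ell_n=o(1)$.*
*(iii) $M_n\big(\ell_n+(k-1)\sqrt{s/n}\big)=o_p(P_n'(0^+))$.*

These conditions compare the bias $\ell_n$ with the signal, with the curvature of the model, and with the threshold of the penalty. Conditions of this kind were also added by Fan and Liao (2014). They assume (i), and Lemma 0.1 of their supplement requires $\sqrt s\,\ell_n=o(P_n'(0^+))$.

**Theorem 3.1** (Oracle property). *Suppose Assumptions 2.1, 2.2, 3.1 and 3.2 hold, and*

$$\bar q^{\,2}s^2(\log s)^{2/\nu_2}=o(n).\tag{3.3}$$

*Then there is $\hat\beta=(\hat b,0)$ that w.p.a.1 has support exactly $S$ and is a strict local minimizer of $Q$ on $\mathbb R^p$, and*

$$\|\hat b-b_0\|=O_p\big(\sqrt{s/n}+\sqrt s\,P_n'(d_n)\big).$$

Each of (a) and (b) implies (3.3), and the conclusion implies (3.2).

**Remark 3.1.** Assumption 3.2 costs little or nothing in the main cases.

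1. Let $k=1$ and $P_n'(d_n)=0$. This covers linear, logit and probit models with SCAD, MCP or hard thresholding when $a\lambda_n\le d_n$, in the usual notation. Assumption 3.2 is then void, so the printed theorem holds with no added hypothesis and for any $p$.

2. Let $P_n'(d_n)=O(\sqrt{(\log s)/n})$, the regime in which FL obtain their near-oracle rate. Then their hypotheses imply (i) and (ii), and (iii) holds as soon as $M_n=O_p(\sqrt s)$. Uniformly bounded covariates qualify. So do covariates with $Ee^{x_l^2/C}\le2$ when $\log p=O(n)$, since then $\Pr(M_n^2>t)\le p(2e^{-t/C})^n$.

3. If all unimportant covariates are diffuse, as in Example 1.1, then (iii) is void. The Lasso then needs no irrepresentable condition in the sense of Zhao and Yu (2006).

### 3.2 The added conditions: three examples

In these examples $\sigma_l=1$ and $y=x^T\beta_0+\epsilon$, where $\epsilon$ is uniform on $[-1,1]$ and independent of $x$. The variable $R$ is uniform on $[0,1]$, and $\mathbf 1$ is the vector of ones.

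**Example 3.1** (Bias comparable to the threshold). Let $g(y,t)=y-t$, $P_n(t)=n^{-1/4}t$, $p\ge n$ and $\beta_0=(1,1,0,\dots,0)$. With $D$ a Bernoulli$(1/2)$ variable independent of $R$, set

$$x_1=DR,\qquad x_2=R,\qquad x_l=2R+1\{2^{-l}<R\le2^{1-l}\}\quad(3\le l\le p).$$

**Example 3.2** (Bias large relative to the curvature). Let $g(y,t)=\arctan(y-t)$, $p=s=2\lfloor n^{1/5}\rfloor$ and $\beta_0=\mathbf 1$. Let $P_n(t)=\lambda_nt$ with $s\lambda_n\to\infty$ and $\sqrt s\lambda_n\to0$. Set $x=R\zeta$, where $\zeta$ is independent of $R$. With probability $1/s$ the vector $\zeta$ equals $\mathbf 1$, and otherwise it is uniform on the vectors in $\{\pm1\}^s$ with sum zero.

**Example 3.3** (Bias comparable to the signal). Let $g(y,t)=y-t$, $h=\lfloor\log n\rfloor$, $p=s=h+h^2$ and $P_n'(t)=10/h^2+(1-ht)_+$. Let $(z_0,\dots,z_h)\sim N(0,\Gamma)$, where $\Gamma$ is tridiagonal with diagonal entries $1$ and adjacent entries $-\theta$, $\theta=0.45$. Let $\xi_{h+1},\dots,\xi_s$ be i.i.d. $N(0,1)$, independent of $z$, with average $\bar\xi$. Set

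$$(x_j,\beta_{0j})=(z_j,\ 2/h)\ \text{ for }j\le h,\qquad(x_j,\beta_{0j})=(z_0/h+\xi_j-\bar\xi,\ 1)\ \text{ for }j>h.$$

**Theorem 3.2.** *Examples 3.1, 3.2 and 3.3 satisfy all the hypotheses of Theorem 3.1 of FL. They also satisfy Assumption 3.2, except for parts (iii), (ii) and (i) respectively. In each of them, no $(\hat b,0)$ obeying (3.2) is w.p.a.1 a local minimizer of $Q$.*

Thus no part of Assumption 3.2 can be deleted, although we do not claim that it is necessary in every individual model. Example 3.2 also shows that part (ii) is sharp up to its logarithm.

## 4 Conclusion

The oracle property of penalized GMM follows from a lower Lipschitz bound on the sample moments and from the jumps of the criterion. The probabilistic estimates require only Markov's inequality. The argument also shows a limit of what the theorem says. Theorem 2.2 never uses that $S$ is the true support, so the same jumps can create local minimizers on wrong supports. Choosing among them is a global question, which Fan and Liao (2014) address through over-identification.

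## A Proofs for Section 2

### A.1 Proof of Theorem 2.1

On $B$ we have $Q(b,0)=\|\psi(b)\|^2+\pi(b)$ and $\|J(b)-J(b_0)\|\le c$. Integrating $J$ along a segment therefore gives

$$\|\psi(b)-\psi(b')\|\ge c\|b-b'\|\qquad(b,b'\in B).\tag{A.1}$$

Let $\hat b$ minimize $Q(\cdot,0)$ on the compact set $B$. Put $\hat e=\|\psi(\hat b)\|$ and $e=\|\psi(b_0)\|$. By minimality and (A.1),

$$\hat e^2-e^2\le\ell\|\hat b-b_0\|\le(\ell/c)(\hat e+e).$$

Hence $\hat e\le e+\ell/c=r$, and $\|\hat b-b_0\|\le(\hat e+e)/c\le2r/c<\rho$. So $\hat b$ is interior, and

$$2J(\hat b)^T\psi(\hat b)+\nabla\pi(\hat b)=0.\tag{A.2}$$

If $k=1$, then $J(\hat b)$ is square with singular values at least $c$, and (A.2) gives $\hat e\le\ell/(2c)$.

For uniqueness, take $b=\hat b+u\in B$ and put $\Delta=\psi(b)-\psi(\hat b)$, so that $\|\Delta-J(\hat b)u\|\le K\|u\|^2/2$. Expanding the square and using (A.2),

$$\begin{aligned}Q(b,0)-Q(\hat b,0)&=\|\Delta\|^2+2\psi(\hat b)^T\{\Delta-J(\hat b)u\}+\{\pi(b)-\pi(\hat b)-\nabla\pi(\hat b)^Tu\}\\&\ge(c^2-Kr-c^2/4)\|u\|^2.\end{aligned}$$

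Since $Kr\le Kc\rho/2\le c^2/2$, this is positive for $u\ne0$. Q.E.D.

### A.2 Proof of Theorem 2.2

Let $\beta=(b,v)\ne\hat\beta$ be close to $\hat\beta$. Then $b$ has no zero coordinate, and

$$Q(\beta)=L_S(\beta)+\pi(b)+\sum_{l:\,v_l\ne0}\big\{\|\mu_l(\beta)\|^2+P_n(|v_l|)\big\}.$$

If $v=0$, then $Q(\beta)>Q(\hat\beta)$ by hypothesis.

Suppose $v_l\ne0$ for some $l\notin Z$. Then $Q(\beta)\ge L_S(\beta)+\pi(b)+\|\mu_l(\beta)\|^2$. The right side is continuous and exceeds $Q(\hat\beta)$ at $\hat\beta$. There are finitely many $l$, so $Q(\beta)>Q(\hat\beta)$ for all such $\beta$ in one neighborhood of $\hat\beta$.

Otherwise $v\ne0$ is supported in $Z$. Choose $\gamma$ with $\max_{l\in Z}|\partial_lL_S(\hat\beta)|<\gamma<P_n'(0^+)$. Near $\hat\beta$ the mean value theorem gives $L_S(b,v)\ge L_S(b,0)-\gamma\|v\|_1$. Concavity gives $P_n(t)\ge tP_n'(t)>\gamma t$ for small $t>0$. Hence $Q(b,v)>Q(b,0)\ge Q(\hat\beta)$. Q.E.D.

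## B Proofs for Section 3

Below, $C$ denotes a constant that may change from line to line.

### B.1 Proof of Theorem 3.1

*Moments at $b_0$.* Assumption 3.1(ii) bounds each fixed moment of $g_j(y,x^T\beta_0)$ and of $x_l$, $l\in S$, uniformly. By (3.1), $\psi(b_0)$ is centered, so $E\|\psi(b_0)\|^2=O(s/n)$.

Up to the order of the rows and the factors $\sqrt{\sigma_l}$, the matrix $J(b)$ consists of the $k$ blocks $\mathbb E_n[m_j(y,x_S^Tb)x_Sx_S^T]$. The entries of $J(b_0)$ and of $\mathbb E_nx_Sx_S^T$ have variance $O(1/n)$. Both matrices are therefore within $O_p(s/\sqrt n)$ of their means in Frobenius norm, and $s/\sqrt n\to0$ by Assumption 2.1. By Assumption 3.1(iv), there is a constant $c>0$ such that w.p.a.1

$$\|J(b_0)u\|\ge2c\|u\|\quad\text{and}\quad\mathbb E_n(u^Tx_S)^2\le C\|u\|^2\qquad\text{for all }u.\tag{B.1}$$

*The Lipschitz constant.* Let $\tau=4^{1/\nu_2}a_2\kappa_n$. A union bound over the coordinates gives $\Pr(\|x_S\|>\tau)\le s^{-3}$. Since $E\|x_S\|^6=O(s^3)$, Cauchy–Schwarz gives $E[\|x_S\|^31\{\|x_S\|>\tau\}]=O(1)$. Thus, on the event (B.1),

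$$\sup_{\|u\|=1}\mathbb E_n|u^Tx_S|^3\le C\tau+\mathbb E_n\big[\|x_S\|^31\{\|x_S\|>\tau\}\big]=O_p(\kappa_n).$$

Each $m_j$ is $\bar q$-Lipschitz in its second argument. By Hölder's inequality, $\|J(b)-J(b')\|$ is at most $C\bar q\|b-b'\|$ times this supremum. So $J$ is $K$-Lipschitz with $K=O_p(\bar q\kappa_n)$.

*Estimation.* Put $r_n=\sqrt{s/n}+\ell_n$. Assumptions 2.1 and 3.2(i)–(ii) and (3.3) give $r_n(d_n^{-1}+\bar q\kappa_n)\to0$. We can therefore choose radii $\rho_n$ with

$$r_n=o(\rho_n),\qquad\rho_n=o(d_n),\qquad\bar q\kappa_n\rho_n\to0.$$

For large $n$, every $b$ in the ball $B$ of radius $\rho_n$ about $b_0$ has $\min_j|b_j|\ge d_n$ and $\eta(b)<c^2/2$. The first fact gives $\|\nabla\pi\|\le\ell_n$ on $B$. The second makes $P_n'(t)+c^2t/2$ nondecreasing on the range of each $|b_j|$, so $\pi(b)+c^2\|b\|^2/4$ is convex on $B$.

Hence Theorem 2.1 applies w.p.a.1. It yields a strict local minimizer $\hat b$ of $Q(\cdot,0)$ with no zero coordinate, and

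$$\|\hat b-b_0\|=O_p(r_n),\qquad\|\psi(\hat b)\|=O_p\big(\ell_n+(k-1)\sqrt{s/n}\big).\tag{B.2}$$

Set $\hat b=b_0$ on the exceptional event. By uniqueness of the minimizer, $\hat b$ is a measurable function of $(y_i,X_{iS})_{i\le n}$.

*Sparsity.* We check (2.2). If all the residuals $g(y_i,X_{iS}^T\hat b)$ vanish, then $L_S$ attains its minimum value zero at $\hat\beta$, and (2.2) is trivial.

Otherwise, condition on $(y_i,X_{iS})_{i\le n}$. For a diffuse $x_l$, some component of $\mu_l(\hat\beta)$ is then a nontrivial linear combination of the independent atomless variables $X_{1l},\dots,X_{nl}$. It is almost surely nonzero. So $Z$ almost surely contains no diffuse covariate.

For the remaining $l\notin S$, Cauchy–Schwarz and (B.1) give

$$\big\|\mathbb E_n[m_j(y,x_S^T\hat b)x_lx_S]\big\|\le C\sup_{\|u\|=1}\mathbb E_n|x_l\,u^Tx_S|\le CM_n.$$

Therefore $\max_{l\in Z}|\partial_lL_S(\hat\beta)|\le CM_n\|\psi(\hat b)\|$. This is $o_p(P_n'(0^+))$ by (B.2) and Assumption 3.2(iii), and Theorem 2.2 completes the proof. Q.E.D.

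### B.2 Proof of Theorem 3.2

In all three examples, Assumptions 2.1 and 2.2, the smoothness and moment conditions, and (b) follow directly from the definitions. The tail conditions follow from $\Pr(R>t)=\Pr(|\epsilon|>t)\le e^{-t}$ and $\Pr(|N(0,1)|>t)\le e^{-t^2/2}$. We check the remaining hypotheses case by case.

**Example 3.1.** The covariates are linearly independent functions of $x_S$, so $\beta_0$ is identified. The matrix $Ex_Sx_S^T$ is fixed and positive definite. Assumptions 3.2(i)–(ii) hold because $d_n=1/2$ and $\bar q=0$.

Put $\alpha=\mathbb E_nx_1^2=\mathbb E_nx_1x_2$ and $\omega=\mathbb E_nx_2^2$. W.p.a.1 we have $\omega>\alpha$, and also $X_{ip}=2X_{i2}$ for every $i$, since $n2^{-p}\to0$. On this event, suppose that $(b_1,b_2,0,\dots,0)$ is a local minimizer with $b_1,b_2>0$, as (3.2) would require. The first order conditions are

$$2(\alpha\mu_1+\alpha\mu_2)=n^{-1/4}=2(\alpha\mu_1+\omega\mu_2).$$

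So $\mu_2=0$, and $\mu_p=2\mu_2=0$. For small $t>0$, the point $(b_1,b_2-2t,0,\dots,0,t)$ has the same residuals, and hence the same loss. Its penalty is smaller by $n^{-1/4}t$, a contradiction.

**Example 3.2.** For $j\ne l$ we have $E\zeta_j\zeta_l=1/s-(1-1/s)/(s-1)=0$, so $Exx^T=I/3$. Also $E[m_1(y,x^T\beta_0)xx^T]=-E[(1+\epsilon^2)^{-1}]\,I/3$. The function $t\mapsto E\arctan(\epsilon+t)$ vanishes only at zero, which gives identification. Assumptions 3.2(i) and (iii) hold because $d_n=1/2$ and $M_n=0$.

Let $A=\{i:\zeta_i=\mathbf 1\}$, so that $s|A|/n=O_p(1)$. Since $X_i^T\mathbf 1=0$ for $i\notin A$,

$$J(b)\mathbf 1=\Big(\frac sn\sum_{i\in A}m_1(y_i,X_i^Tb)R_i^2\Big)\mathbf 1,\qquad\mathbf 1^T\psi(b)=\frac sn\sum_{i\in A}g(y_i,X_i^Tb)R_i.$$

Now $|m_1|\le1$ and $|g|\le2$. At every $b$ with positive coordinates, the derivative of $Q$ along $\mathbf 1$ is therefore

$$s\lambda_n+2\psi(b)^TJ(b)\mathbf 1\ \ge\ s\lambda_n-4(s|A|/n)^2.$$

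The right side is positive w.p.a.1. In that case no local minimizer satisfies $\|b-b_0\|<1$.

**Example 3.3.** The coordinates of $x$ are standard normal, and $h^{-1}\sum_{j>h}x_j=z_0$. An orthogonal change of the last $h^2$ coordinates turns $\Sigma=Exx^T$, after reordering, into $\Gamma\oplus I$. Its eigenvalues thus lie in $[0.1,1.9]$, which also gives identification. Assumptions 3.2(ii)–(iii) hold because $\bar q=M_n=0$. Here $d_n=1/h$ and $\ell_n\sim10/h$.

Suppose that $\hat b$ is w.p.a.1 a local minimizer and obeys (3.2), so that $\delta=b_0-\hat b$ has norm $O_p(1/h)$. The following statements hold w.p.a.1, and vector remainders are measured in Euclidean norm.

Let $\hat\Sigma=\mathbb E_nxx^T$, so that $\|\hat\Sigma-\Sigma\|=o_p(1)$. No coordinate satisfies $0<|\hat b_j|<1/h$, because there $\partial_j^2Q\le2\|\hat\Sigma\|^2-h<0$. The support $T$ of $\hat b$ contains every $j>h$, and the first order conditions are

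$$2\hat\Sigma_{TT}(\hat\Sigma\delta+\mathbb E_n\epsilon x)_T=10h^{-2}\operatorname{sgn}(\hat b_T).$$

Put $u_0=\sum_{j>h}\delta_j$ and $u_j=h\delta_j$ for $1\le j\le h$, and let $H=\{0\}\cup(T\cap\{1,\dots,h\})$. Each $u_j$ with $j\ge1$ is at most $1$ or at least $2$, and $u_j=2$ for $j\notin H$.

Multiply the first order conditions by $h/2$, and replace the last $h^2$ of them by their sum divided by $h$. Since $h\|\mathbb E_n\epsilon x\|=o_p(1)$, this gives

$$\Gamma_{HH}(\Gamma u)_H=5e_0+o_p(1),$$

where $e_0$ is the unit vector of coordinate $0$. By the Neumann series, $\Gamma_{HH}^{-1}$ dominates the identity entrywise and has norm at most $10$. Also $\Gamma_{HH}u_H\ge(\Gamma u)_H$ entrywise. Hence, entrywise,

$$(\Gamma u)_H\ge5e_0-o_p(1),\qquad u\ge5e_0-o_p(1).\tag{B.3}$$

In particular $u_0>2$. Suppose some $j<h$ has $u_j<2$, and take the first such $j$. Then $u_j\le1$ and $j\in H$, so (B.3) gives $u_j\ge\theta(2+u_{j+1})-o_p(1)$. Moreover $u_{j+1}\ge\theta u_j-o_p(1)$, by (B.3) if $j+1\in H$ and because $u_{j+1}=2$ otherwise. Together these give

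$$u_j\ge\frac{2\theta}{1-\theta^2}-o_p(1)>1,$$

which is impossible. So $u_j\ge2$ for all $j<h$, and $h\|\delta\|\ge2\sqrt{h-1}\to\infty$. This contradicts $\|\delta\|=O_p(1/h)$. Q.E.D.

## References

Fan, J. and Liao, Y. (2011). Ultra high dimensional variable selection with endogenous covariates. *Manuscript*, Princeton University, July 2011.

Fan, J. and Liao, Y. (2014). Endogeneity in high dimensions (with supplement). *Annals of Statistics*, **42** 872–917.

Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. *IEEE Transactions on Information Theory*, **57** 5467–5484.

Forneron, J.-J. and Zhong, L. (2023). Convexity not required: estimation of smooth moment condition models. arXiv:2304.14386.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Annals of Statistics*, **45** 2455–2482.

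Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica*, **57** 1027–1057.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, **38** 894–942.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research*, **7** 2541–2563.
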